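# Minimax Sample Complexity of Multi-Agent Reinforcement Learning in Stochastic Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to learn a near-optimal policy for $n$ agents that interact over short-range random links which the learner does not observe. With static links the answer is polynomial. Local $Q$-functions decay exponentially in both cases, which suggests that random links cost little. We show that their cost is exponential, and we identify the exponent on every bounded-degree graph. Up to a polynomial change in the accuracy $\epsilon$, the logarithm of the minimax sample complexity is of the order of the graph's fragmentation size. The complexity is $\exp(\Theta(\epsilon^{-d}))$ on large $d$-dimensional grids and $\exp(\Theta(n))$ on expanders. The lower bounds hold for a centralized learner with a simulator, even when the links are independent and their distribution is known. We also show that a uniformly accurate critic needs a number of samples exponential in the neighborhood size, but only polynomial memory.

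## 1 Introduction

Multi-agent reinforcement learning (MARL) must contend with a joint state/action space that is exponential in the number of agents. In networked systems, locality offers a way around this. Qu, Wierman and Li [12] showed that, on a static network, the influence of one agent on another's $Q$-function decays exponentially with distance. They used this to design a scalable actor critic method.

Links in wireless and epidemic networks come and go at random. Lin, Qu, Huang and Wierman [8] introduced a model in which the active links are redrawn at every step. They proved that decay persists, and that Scalable Actor Critic reaches an approximate stationary point without observing the links.

Their work leaves two matters unresolved. A stationary point can be far from optimal. Also, both the memory and the sample size of their critic are exponential in the size of a $\kappa$-hop neighborhood. On a static network neither is a statistical barrier, because the system is a factored MDP and polynomially many samples determine a near-optimal policy [7, 11]. This leads to our question: *On which stochastic networks can a near-optimal policy be learned scalably, and with how many samples?*

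**Contributions.** Our main result, Theorem 2.2, answers this for every bounded-degree graph when links have bounded range. The governing quantity is the fragmentation size $K_G(\delta)$, the smallest component size achievable by deleting $\delta n$ edges. In particular, a sample size independent of $n$ is possible exactly on hyperfinite families of graphs. For small $\epsilon$ and sufficiently large $n$, our results give the following.

| Benchmark | Links | $d$-dimensional grid | Expander |
|---|---|---|---|
| Centralized optimum | hidden | $\exp(\Theta(\epsilon^{-d}))$ | $\exp(\Theta(n))$ |
| Best localized policy | hidden | $\exp(\Theta(\log^d(1/\epsilon)))$ | $\exp(\epsilon^{-\Theta(1)})$ |
| Centralized optimum | static, or observed as in Proposition 2.5 | $O(n^2/\epsilon^2)$ | $O(n^2/\epsilon^2)$ |

All of these systems have exponential decay, so decay does not imply statistical tractability.

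The main technical ingredient, Theorem 3.2, embeds a sparse linear code in any graph that cannot be fragmented. The density of the embedding does not deteriorate with the size of the graph.

We also address the question of [8] on replacing the critic's table by a function approximator (Theorem 2.7). This can reduce the memory to a polynomial. It cannot do the same for the number of samples.

**Related literature.** Existing global guarantees for localized learning, such as [16, 17], use weak interactions and strong entropy regularization on static networks. The impossibility results of [16] concern stationary points of decentralized policy gradient, whereas ours apply to all learners. For factored MDPs, exponential lower bounds are known in the scope size [13] and for model-free methods [15]. In our systems scopes are bounded and the learner is unrestricted.

Optimizing over the pieces of a fragmented graph goes back to Lipton and Tarjan [9], and our upper bound is an instance of that idea. Hyperfiniteness implies testability of graph properties [10], and the closely related notion of amenability characterizes efficient local coordination [6]. The obstruction in [6] is limited communication. Our lower bounds allow unlimited communication, both in training and in execution.

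The proofs borrow several devices:

- Masking by coins shared along edges comes from Chaum's dining cryptographers protocol [4].
- Sparse XOR systems that look satisfiable locally come from property testing [3].
- Our random walk estimate is the spectral profile argument of [5].
- Our critic adapts the median mechanism of [14].

Baspin [2] embeds codes in expanders with a polylogarithmic loss in their size. We must avoid any such loss, since it would make the optimality gap vanish as $n$ grows.

## 2 Networked MARL

We use the model of [8]. The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a connected graph $G$ with maximum degree at most $\Delta$, where $\Delta\ge2$. Let $N_i^\kappa$ be the ball of radius $\kappa$ around $i$, and set
$$f(\kappa)=\max_i|N_i^\kappa|,\qquad f_-(\kappa)=\min_i|N_i^\kappa|.$$
Agent $i$ has a state $s_i$ and an action $a_i$, each from a set of size at most $q$. We write $z=(s,a)$.

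At each step, a pair of active link sets $(L^s,L^r)$ is drawn independently from a distribution $\mathcal D$. These are sets of directed links that include all self-loops. We assume that links join agents at distance at most $R$. Let $N_i(L)$ be the set of agents with a link to $i$ in $L$.

*Transitions.* Given the links, the agents move independently:
$$P(s'\mid z,L^s)=\prod_i P_i\big(s_i'\mid z_{N_i(L^s)},L^s\big).$$

*Rewards.* Agent $i$ receives $r_i(L^r,z_{N_i(L^r)})\in[0,1]$. For a discount factor $\gamma\in(0,1)$, the value of a policy $\zeta$ is
$$J(\zeta)=\frac1n\,\mathbb E\sum_{t\ge0}\gamma^t\sum_i r_i(t).$$

*Policy.* We write $J^*$ for the optimum over all centralized, history-dependent policies. A policy is *$\beta$-local* if it is stationary and each agent independently draws its action based on $s_{N_i^\beta}$. For such a policy, $Q_i(z)$ is the expected discounted reward of agent $i$ starting from $z$. These functions have exponential decay by [8, Corollary 2.2].

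*Learner.* The learner knows $G$, the local spaces and the initial distribution. It makes $T$ adaptive queries. A query is a global pair $z$, and the answer is a fresh sample of the next state and the local rewards. The links are not revealed. The learner then outputs an arbitrary policy $\hat\zeta$.

Let $\mathsf T_G(\epsilon)$ be the least $T$ for which some learner achieves $J^*-\mathbb EJ(\hat\zeta)\le\epsilon$ on every system over $G$.

Constants $c,C>0$ depend only on $\Delta,R,q,\gamma,\beta$ and may change between occurrences. We fix
$$b=432\Delta+10,\qquad \ell_0=25b\Delta .$$
All lower bounds assume $R\ge\Delta\ell_0$ and $q\ge2^{9b\Delta}$. We have not optimized these constants.

Our lower bounds use a single link distribution $\mathcal D_R$. Call a pair of agents at distance between $2$ and $R$ a *shortcut*. Under $\mathcal D_R$, the set $L^s$ contains the edges of $G$. It also contains each shortcut, in both directions, independently with probability $1/2$. The set $L^r$ is static and contains all pairs within distance $R$. Independent undirected links also appear in the spreading network example of [8].

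### 2.1 Fragmentation Size

**Definition 2.1.** For $\delta\in(0,1)$, the fragmentation size $K_G(\delta)$ is the least $K$ such that deleting at most $\delta n$ edges leaves components of size at most $K$. A family of graphs is *hyperfinite* if $\sup_GK_G(\delta)<\infty$ for every $\delta$.

Grids of fixed dimension are hyperfinite. At the other extreme, call $G$ an *$h$-expander*, with $h\in(0,1]$, if every set $S$ with $|S|\le n/2$ has at least $h|S|$ boundary edges. A partition into such sets cuts at least $hn/2$ edges, so $K_G(h/3)>n/2$.

### 2.2 A Block Learning Algorithm

Fix a reference pair $z^\circ$. For $B\subseteq\mathcal N$, the *block MDP* on $B$ is obtained by holding all other agents at $z^\circ$. Its reward is $\sum_{i\in B}r_i$.

> **Algorithm 1: Block Learning**
>
> Input: a partition into blocks of size at most $K$, and an integer $N$.
>
> 1. Color the blocks with at most $K\Delta^{R+1}$ colors, so that blocks within distance $R$ get different colors.
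> 2. For each color, hold all other agents at $z^\circ$. In parallel, let each block of that color try each of its state/action pairs $N$ times.
> 3. Each block solves its empirical block MDP and acts greedily on its own state.

The algorithm makes at most $K\Delta^{R+1}q^{2K}N$ queries. Let $\partial_t$ be the set of agents within distance $Rt$ of a block other than their own.

**Proposition 2.1.** For every system, Algorithm 1 satisfies
$$J^*-\mathbb EJ(\hat\zeta)\le\frac4{1-\gamma}\sum_{t\ge0}\gamma^t\frac{|\partial_{t+2}|}{n}+\frac2{(1-\gamma)^3}\sqrt{\frac{\ln(2q^{2K})}{2N}}.$$

The proof is in Appendix C.1.

### 2.3 Sample Complexity

Our main result shows that the exponential dependence on the block size is necessary on every graph.

**Theorem 2.2.** There are constants $c,C>0$ and $\omega\in(0,1]$ such that, for every $G$ and every $\delta\in(0,1)$,
$$\mathsf T_G(C\delta^\omega)\le\delta^{-2}\exp\big(CK_G(\delta)\big),$$
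and, whenever $K_G(\delta)\ge C$,
$$\mathsf T_G(c\delta^5)\ge\exp\big(cK_G(\delta)\big).$$
The lower bound holds even if $\mathcal D=\mathcal D_R$, the rewards are known, and each agent's transition depends only on its own action and its own links.

The following is immediate.

**Corollary 2.3.** A family of graphs satisfies $\sup_G\mathsf T_G(\epsilon)<\infty$ for every $\epsilon>0$ if and only if it is hyperfinite. On $h$-expanders, $\mathsf T_G(\epsilon)=\exp(\Theta(n))$ for every fixed $\epsilon\le ch^5$.

On grids, the two bounds can be matched at the same accuracy.

**Theorem 2.4.** Let $G$ be the grid $\{1,\dots,D\}^d$ with $2d\le\Delta$. If $n\ge C$ and $\epsilon\le c$, then
$$\exp\big(c\min\{n,\epsilon^{-d}\}\big)\le\mathsf T_G(\epsilon)\le\epsilon^{-2}\exp\big(C\min\{n,\epsilon^{-d}\}\big).$$

Both theorems are proved in Appendix C.2. The hard systems contain only $O(n)$ unknown bits. Under any $0$-local policy, their functions $Q_i$ do not depend on agents outside $N_i^R$ at all. The next result, proved in Appendix C.3, shows that the difficulty comes from not seeing the links.

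**Proposition 2.5.** Suppose each answer also reveals $L^s$, and each $P_i$ depends on $L^s$ only through the links inside $N_i^R$. Then $Cn^2/\epsilon^2$ queries suffice, for every $G$ and $\mathcal D$ and every $\epsilon\in(0,1)$.

### 2.4 Localized Policies and Critics

The policy class in [8] is the class of $\beta$-local policies. Competing with this class is easier, but the cost is still exponential in a neighborhood size. For $\epsilon\in(0,1)$, define
$$H=\Big\lceil\log_{1/\gamma}\frac4{(1-\gamma)\epsilon}\Big\rceil,\qquad\kappa_\epsilon=(R+\beta)H.$$

**Theorem 2.6.** A policy whose expected value is within $\epsilon$ of the best $\beta$-local policy can be learned with $\epsilon^{-2}\exp(Cf(\kappa_\epsilon))$ queries. Conversely, if $\epsilon\le\gamma^{4\kappa+2}/4$ and $f_-(\kappa)\ge\ell_0$, then $2^{f_-(\kappa)-1}-1$ queries are necessary.

We next consider estimating $Q_i$ in the infinity norm under a fixed $\beta$-local policy. As in [8, Assumption 2.1], part (b) below assumes two things:

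- From any start, the law of $z(t)$ is within $K_1e^{-t/K_2}$ of stationarity in total variation, where $K_2\ge1$.
- Every configuration of $N_i^{\kappa_\epsilon}$ has stationary probability at least $\sigma'>0$.

**Theorem 2.7.**

(a) If $|N_i^\kappa|\ge\ell_0$, then estimating $Q_i$ to uniform error $\gamma^{\kappa+2}/4$ with probability $1/2$ on every system requires $2^{|N_i^\kappa|-1}-1$ queries.

(b) Let $\kappa=\kappa_\epsilon$. There is a critic that observes $(z_{N_i^\kappa},r_i)$ along one trajectory and, with probability $1-\delta'$, outputs a circuit uniformly within $\epsilon$ of $Q_i$. Its memory and the size of the circuit are at most $\Pi=\mathrm{poly}(f(\kappa),1/\epsilon,\log(2/\delta'))$. The expected length of the trajectory is at most $\Pi K_2\ln(2+2K_1/\sigma')/\sigma'^2$.

The proofs are in Appendix D. Part (b) keeps the $\sigma'^{-2}$ dependence of the tabular critic in [8] and removes its exponential memory. Its training time is exponential in $\Pi$.

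## 3 Proof Idea: Parity Systems and Graph Fragmentation

A hidden undirected link is a coin shared by two agents. Suppose that each agent in a connected group reports the parity of its active links within the group. The reports sum to zero, while every proper subset of them is uniform. Now let an agent randomize its report whenever it takes the wrong action. The learner then sees pure noise until every agent in the group acts correctly.

One such parity is worth only $O(1)$ reward, however large the group. To obtain a loss proportional to $n$, we combine many groups using a linear code.

### 3.1 Parity Systems

**Definition 3.1.** A *parity system* consists of a set of variables $V\subseteq\mathcal N$, a matrix $A\in\mathbb F_2^{m\times V}$ with $m\ge\max\{1,4|V|\}$, and connected sets $Y_1,\dots,Y_m\subseteq\mathcal N$, such that:

1. row $j$ has at most three nonzero entries, all at agents of $Y_j$;
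2. each agent belongs to at most $b$ of the sets $Y_j$.

It has *length* $\ell$ if $|Y_j|\ge\ell$ for all $j$. It has *distance* $k\ge1$ if every set of fewer than $k$ rows is linearly independent. Its *row graph* joins two rows when they have a nonzero entry in the same column.

**Theorem 3.1.** Suppose $G$ has a parity system with $m$ rows, distance $k$ and length $\ell\ge\ell_0$. Let $M$ be the largest component size of its row graph. Then every learner with worst-case expected error below $\gamma m/(600b\Delta n)$ satisfies
$$T+1\ge\frac{2^{k\ell/2}}{16M}\qquad\text{and}\qquad T\ge\frac{k\ell}2-4.$$

The proof is in Appendix A. The first bound is useless when $M$ is very large. In that case a learner may succeed somewhere by luck and then try to extend the solved region. The second bound controls this: the learner's information can at most double with each query, up to a tiny additive term.

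### 3.2 Embedding Parity Systems

**Theorem 3.2.** There is $c_0=c_0(\Delta)>0$ with the following property. Let $G'$ be a spanning subgraph of $G$, and let $K$ be an integer with $K_{G'}(\delta)>K\ge\ell_0$. Then $G'$ has a parity system with
$$m\ge c_0\delta^5n,\qquad\ell\ge\ell_0,\qquad k\ell\ge c_0K.$$

The proof first finds a subgraph in which small sets expand. Each row then chooses its variables by random walks of length $O(\delta^{-2})$. This length is independent of $K$ and $n$, which keeps $m/n$ bounded below. On grids we can route more efficiently.

**Theorem 3.3.** If $\ell_0\le\ell\le D/(2d)$, then the grid $\{1,\dots,D\}^d$ has a parity system of length $\ell$ with $m\ge cn/\ell$, $k\ge c\ell^{d-1}$ and $M\le8\ell^{d-1}$.

Both theorems are proved in Appendix B. To deduce Theorem 2.2, we compare $K_G(\delta)$ with $K_G(\delta/2)$. If the latter is not exponentially larger, we cut the graph into pieces small enough for the first bound of Theorem 3.1. If it is exponentially larger, the second bound already suffices.

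## 4 Concluding Remarks

With hidden random links, the statistical cost of global optimization is governed by how well the graph fragments. Observing the links can reduce this cost exponentially.

Several questions remain. On general graphs, our bounds match only up to a polynomial change in accuracy. The hard systems are worst-case constructions with large constant range and alphabets, and it would be useful to identify natural conditions that exclude them. Our upper bounds assume bounded link range, and those for policy optimization use a simulator. Finally, we do not know whether the critic of Theorem 2.7 can be trained as quickly as a table.

## A Lower Bounds from Parity Systems

### A.1 Two Graph Lemmas

**Lemma A.1.** A connected graph with maximum degree at most $\Delta$ and at least $\ell$ vertices can be partitioned into connected *cells* with sizes in $[\ell,\Delta\ell]$.

*Proof.* Root a spanning tree at a leaf. Repeatedly detach the subtree of a deepest vertex whose subtree has at least $\ell$ vertices. Each detached subtree has at most $1+(\Delta-1)(\ell-1)$ vertices. When fewer than $\ell$ vertices remain, add them to the last cell. ∎

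The next lemma gives each row its own supply of random links.

**Lemma A.2.** Let $n\ge\ell_0$, and let $Y_1,\dots,Y_m$ be connected sets covering each agent at most $b$ times. There are edge-disjoint connected graphs $G_j$, made of shortcuts, such that $G_j$ contains $Y_j$. Each agent lies in at most $3b\Delta$ of these graphs and on at most $5b\Delta$ of their links.

*Proof.* Partition $G$ into cells with sizes in $[\ell_0,\Delta\ell_0]$, and take a spanning tree of each $Y_j$. We process the tree edges one at a time. The edge $\{u,v\}$ is replaced by $\{u,w\}$ and $\{w,v\}$, where the relay $w$ lies in the cell of $u$.

A cell $S$ receives at most $b\Delta|S|$ requests. Hence at most half of its vertices have already served as a relay $2b\Delta$ times, and we exclude those. This rule keeps every agent on at most $5b\Delta$ used links.

We also exclude the at most $2\Delta$ vertices within distance one of $u$ or $v$, and the at most $10b\Delta$ vertices already linked to $u$ or $v$. Since $\ell_0/2>12b\Delta$, some relay remains. Both new links are unused and have length between $2$ and $\Delta\ell_0\le R$. Each agent ends up in at most $b+2b\Delta$ graphs. ∎

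### A.2 Proof of Theorem 3.1

Arithmetic on bits is over $\mathbb F_2$.

**Step 1: The systems.** Take the graphs $G_j$ from Lemma A.2. For each $j$ with $i\in G_j$, agent $i$ has a state bit $s_{ij}$ and an unknown key bit $\theta_{ij}$. Assign each link of each $G_j$ to one of its endpoints. The action of agent $i$ consists of:

- a guess $g_{ij}$ for each of its key bits;
- a bit $x_e$ for each link $e$ assigned to it;
- one further bit $y_i$.

This is at most $9b\Delta$ bits. Setting $A_{ji}=0$ for $i\notin V$, define
$$\Psi(x,y)_{ij}=\sum_{e\in G_j:\,e\ni i}x_e+A_{ji}y_i.$$
Agent $i$ receives reward $1$ if $s_{ij}=\Psi(x,y)_{ij}$ for all its $j$, and reward $0$ otherwise.

Let $\chi_e$ indicate that the shortcut $e$ is active. At each step, agent $i$ draws private fair bits $\xi_i$ and $\xi'_{ij}$ and moves to
$$s'_{ij}=\Psi(\chi,\xi)_{ij}+\mathbf 1\{g_{ij}\ne\theta_{ij}\}\,\xi'_{ij}.$$
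This transition uses only the agent's own action and links. The initial state is $0$.

If $g=\theta$ at every step, the state always lies in the image of $\Psi$. A centralized policy can then choose $(x,y)$ so that every reward is $1$. Thus $J^*=1/(1-\gamma)$.

We draw $\theta$ uniformly at random. The rewards carry no information about $\theta$, and the next state depends on the query only through $g$. We treat the first action of $\hat\zeta$ as query $T+1$.

**Step 2: The law of an answer.** Call row $j$ *open* if $g_{ij}=\theta_{ij}$ for all $i\in G_j$. Let $U$ be the set of open rows, and let $A_U$ be the corresponding submatrix. Write $\mathrm{par}_j(s)=\sum_{i\in G_j}s_{ij}$. We claim that $s'$ is uniform on
$$\mathcal S_U=\{s:\mathrm{par}_U(s)\in\operatorname{Im}A_U\}.\tag{1}$$

Indeed, $s'$ is a linear image of independent fair bits, so it is uniform on that image. The incidence vectors of the edges of a connected graph span all even-weight vectors on its vertices. Since the $G_j$ are edge-disjoint, the image contains the kernel of $\mathrm{par}$. Finally, $\mathrm{par}_j(s')=(A\xi)_j$ for open rows, and every other row has an additional independent fair bit. This proves (1).

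The codimension of $\mathcal S_U$ is $|U|-\operatorname{rank}A_U$. Consider the subgraph of the row graph induced by $U$, and let $X(U)$ be the number of rows in its components of size at least $k$. Rank is additive over components, and the smaller components have full rank. Therefore
$$\operatorname{codim}\mathcal S_U\le X(U).\tag{2}$$

**Step 3: Few large components are opened.** Let $U_t$ be the open set at query $t$, and let $\rho=2^{-k\ell/2}$. We show that
$$\mathbb EX(U_{T+1})\le m\rho\min\{(T+1)M,\ 2^T\}.\tag{3}$$

Let $\mathcal C$ be the family of connected sets of at least $k$ rows. The row graph has degree at most $3b$. By traversing a spanning tree, we see that at most $(3b)^{2p}$ connected sets of size $p$ contain a given row $j$. Since $\ell\ge\ell_0$ gives $2^{\ell/2}\ge18eb^2$,
$$\sum_{S\in\mathcal C:\,j\in S}(e2^{-\ell})^{|S|}\le\sum_{p\ge k}(9eb^22^{-\ell})^p\le\rho.\tag{4}$$
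For a fixed guess, the rows are open independently, each with probability at most $2^{-\ell}$.

*First bound.* Fix a component $F$ of the row graph. Consider a modified experiment in which the coordinates of each answer that belong to $F$ are replaced by fresh fair bits. In that experiment the queries are independent of the key on $F$. By (4), the probability that some query opens a member of $\mathcal C$ inside $F$ is at most $(T+1)M\rho$.

The space $\mathcal S_U$ is a product over the components of the row graph. Its factor on $F$ is the full space unless such a set is open. So the two experiments can be coupled to agree until the first such query, and the same probability bound holds in the real experiment. Multiplying by $|F|$ and summing over $F$ gives the first bound in (3).

*Second bound.* For a fixed guess, sum over the possible families of large open components. These are disjoint members of $\mathcal C$, so (4) gives
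$$\mathbb E\,e^{X(U)}\le\prod_{S\in\mathcal C}\big(1+(e2^{-\ell})^{|S|}\big)\le e^{m\rho}.$$
Let $I_t$ be the mutual information, in nats, between $\theta$ and the pair consisting of the learner's random seed and the first $t$ answers. Then $I_0=0$.

We use the Donsker–Varadhan inequality $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^X$. Take $\mu$ to be the joint law of the key and guess $t$, and $\nu$ the product of its marginals. This gives
$$\mathbb EX(U_t)\le I_{t-1}+m\rho.$$
Given $\theta$ and the past, the entropy of answer $t$ falls short of its maximum possible value by $\operatorname{codim}\mathcal S_{U_t}\cdot\ln2$. By (2),
$$I_t-I_{t-1}\le\mathbb EX(U_t).$$
Hence $I_t+m\rho\le2(I_{t-1}+m\rho)$. It follows that $\mathbb EX(U_{T+1})\le I_T+m\rho\le2^Tm\rho$, which completes the proof of (3).

**Step 4: The loss.** Suppose that one of the two conclusions of the theorem fails. Then (3) gives $\mathbb EX(U_{T+1})\le m/16$. So with probability at least $1/2$ we have $X(U_{T+1})\le m/8$. Given such a set $U_{T+1}$, the vector $\mathrm{par}(s(1))$ is uniform on a subspace of dimension at least $7m/8$.

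The image of $A$ has at most $2^{m/4}$ elements. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ elements. Thus $\mathrm{par}(s(1))$ is within distance $m/10$ of $\operatorname{Im}A$ with conditional probability at most $2^{-0.155m}\le0.9$. Its expected distance from $\operatorname{Im}A$ is therefore at least $m/200$.

Consider any action at time $1$. If all agents of $G_j$ are rewarded, summing their equations gives $\mathrm{par}_j(s(1))=(Ay)_j$. Each agent lies in at most $3b\Delta$ of the graphs $G_j$. Hence the expected number of unrewarded agents at time $1$ is at least $m/(600b\Delta)$. For some key, the expected error is then at least $\gamma m/(600b\Delta n)$, a contradiction. ∎

## B Embedding Parity Systems

### B.1 Random Sparse Rows

Take $v$ variables and $8v$ rows, and give each row three *slots*. Each slot independently picks a variable according to its own distribution. A row is the sum over $\mathbb F_2$ of the three unit vectors picked by its slots.

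**Lemma B.1.** For each $\lambda\ge3$ there is $\eta>0$ with the following property. Suppose that:

(i) each variable is picked by at most $\lambda$ slots in expectation;

(ii) for all $p<k$, any $p$ rows, and any set $V'$ of at most $3p$ variables, the expected number of slots of these rows that pick from $V'$ is at most $\eta p$.

Call a row *bad* if it lies in a minimal dependent set of fewer than $k$ rows, or if one of its slots picks a variable that more than $18\lambda$ other slots pick. Then each row is bad with probability at most $1/3$.

*Proof.* By independence and Markov's inequality, the second event has probability at most $3/18$.

For the first event, consider a minimal dependent set of $p<k$ rows that contains the given row. Let $V'$ be the set of variables its slots pick. Form the bipartite multigraph on these rows and $V'$ whose edges are the $3p$ slots. The rows sum to zero, so every variable has even degree and $|V'|\le3p/2$. By minimality the multigraph is connected. A spanning tree has $p+|V'|-1$ edges, so it leaves $p'\ge p/2$ slots unused.

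We take a union bound over such trees. Give each possible pair (slot, variable) a weight equal to its probability. Every row and every variable has weighted degree at most $\lambda$. There are at most $4^t$ rooted plane trees with $t$ edges. So the expected number of realized $t$-edge trees through the given row is at most $(4\lambda)^t$.

Given such a tree, the $p'$ unused slots of its rows are still independent. By (ii) and the AM–GM inequality, they all pick from $V'$ with probability at most $(\eta p/p')^{p'}\le(2\eta)^{p/2}$, provided $2\eta\le1$. Summing over $t\le3p$ and over $p$, the first event has probability at most
$$\sum_{p\ge1}2(4\lambda)^{3p}(2\eta)^{p/2}.$$
This is at most $1/6$ when $\eta$ is small enough. ∎

After the bad rows are deleted, the matrix has distance $k$, and each variable is picked by at most $18\lambda+1$ remaining slots.

### B.2 Proof of Theorem 3.2

Constants in this proof depend only on $\Delta$.

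**Step 1: A subgraph in which small sets expand.** Starting from $G'$, repeatedly remove a nonempty set $S$ with $|S|\le K$ that has at most $\delta|S|/2$ edges to the rest of the current graph. This cuts at most $\delta n/2$ edges in total.

The remaining graph $G''$ has more than $\delta n/2$ edges. Otherwise, deleting those edges as well would give $K_{G'}(\delta)\le K$. So $G''$ has $n''\ge\delta n/\Delta$ vertices. Every nonempty set $S$ of at most $K$ vertices of $G''$ has more than $\delta|S|/2$ boundary edges in $G''$. In particular, each component of $G''$ has more than $K$ vertices.

**Step 2: Short walks leave small sets.** Let $W$ be the random walk on $G''$ that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Its matrix is symmetric and doubly stochastic, with spectrum in $[0,1]$. Write
$$\mathcal E(\varphi)=\langle\varphi,(I-W)\varphi\rangle=\frac1{2\Delta}\sum_{\{u,w\}\in G''}\big(\varphi(u)-\varphi(w)\big)^2.$$

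Let $\varphi\ge0$ be supported on at most $K$ vertices. Applying expansion to the level sets of $\varphi^2$, and then Cauchy–Schwarz, gives
$$\frac\delta2\|\varphi\|_2^2\le\sum_{\{u,w\}\in G''}|\varphi(u)^2-\varphi(w)^2|\le2\Delta\,\mathcal E(\varphi)^{1/2}\|\varphi\|_2.$$
Thus $\mathcal E(\varphi)\ge\alpha\|\varphi\|_2^2$, where $\alpha=\delta^2/(16\Delta^2)$.

Now take any nonempty $S$, and set $\varphi_t=W^t\mathbf 1_S$ and $\psi=(\varphi_t-|S|/K)_+$. Since $\|\varphi_t\|_1=|S|$, the function $\psi$ is supported on at most $K$ vertices. It also satisfies $\|\psi\|_2^2\ge\|\varphi_t\|_2^2-2|S|^2/K$ and $\mathcal E(\psi)\le\mathcal E(\varphi_t)$. Therefore
$$\|\varphi_{t+1}\|_2^2\le\|\varphi_t\|_2^2-\mathcal E(\varphi_t)\le(1-\alpha)\|\varphi_t\|_2^2+2\alpha|S|^2/K.$$
Iterating and applying Cauchy–Schwarz, we obtain
$$\langle\mathbf 1_S,W^\tau\mathbf 1_S\rangle\le|S|\big(e^{-\alpha\tau}+2|S|/K\big)^{1/2}.\tag{5}$$

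**Step 3: Drawing the rows.** Set $\tau=\lceil C_1\delta^{-2}\rceil$ and $\ell=432(\tau+1)^2$. Here $C_1$ is a large constant, and in particular $\ell\ge\ell_0$.

Suppose first that $K<\ell$. Partition each component of $G''$ into cells with sizes in $[K,\Delta K]$, and use these cells as the sets $Y_j$, with $V=\emptyset$. This system has length $K$, distance $1$, and $m\ge n''/(\Delta K)\ge c\delta^5n$, as required.

Now suppose $K\ge\ell$. Partition $G''$ into $v$ cells with sizes in $[\ell,\Delta\ell]$. Choose one vertex of each cell as a variable, and make each cell the home of eight rows. Each slot starts at a uniform vertex of its home cell, walks for $\tau$ steps, and picks the variable of the cell where it ends.

At most $24/\ell$ walks start at each vertex in expectation. By double stochasticity, the same bound holds at every step. Hence condition (i) of Lemma B.1 holds with $\lambda=24\Delta$.

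For condition (ii), let $S$ be the union of the home cells of the $p$ rows and the cells of $V'$. Then $|S|\le4p\Delta\ell$. By (5), the expectation in (ii) is at most
$$\frac{24}\ell\langle\mathbf 1_S,W^\tau\mathbf 1_S\rangle\le96\Delta p\big(e^{-\alpha\tau}+8\Delta p\ell/K\big)^{1/2}.$$
For $C_1$ large and $c_1$ small, this is at most $\eta p$ for all $p<k:=\lceil c_1K/\ell\rceil$.

**Step 4: Deleting rows.** A given walk visits at most $\tau+1$ vertices. So it meets another walk with probability at most $24(\tau+1)^2/\ell=1/18$. Delete every bad row, and every row that has a walk meeting another walk. Each row is deleted with probability at most $1/3+1/6$. Hence some outcome retains $m\ge4v$ rows, and
$$m\ge\frac{4n''}{\Delta\ell}\ge c\delta^5n.$$

For a retained row $j$, let $Y_j$ be the union of its home cell, its three walks and their three final cells. This set is connected, contains the variables of the row, and has at least $\ell$ vertices. An agent lies in at most $8$ of these sets through home cells, one through walks, and $18\lambda+1$ through final cells. The total is $b$. Finally, $k\ell\ge c_1K$. ∎

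### B.3 Proof of Theorem 3.3

The routing number $\mathrm{rt}$ of a graph is the number of rounds needed to realize any permutation of tokens on its vertices, where each round swaps tokens along a matching. By [1], a path on $\ell$ vertices has routing number at most $\ell$, and Cartesian products satisfy $\mathrm{rt}(G_1\times G_2)\le2\,\mathrm{rt}(G_1)+\mathrm{rt}(G_2)$. So every permutation of $\{1,\dots,\ell\}^{d-1}$ can be realized in $2d\ell-1$ rounds, some possibly idle.

Consider the box $\{1,\dots,\ell\}^{d-1}\times\{1,\dots,2d\ell\}$, and read the last coordinate as time. A token that moves from $u$ to $u'$ in round $t$ follows the path $(u,t),(u',t),(u',t+1)$. In this way, any matching between the bottom and top faces is realized by paths that use each vertex at most twice.

Let the $v=\ell^{d-1}$ vertices of the top face be the variables. Make each vertex of the bottom face the home of eight rows, and let the slots pick uniformly. Lemma B.1 applies with $\lambda=24$ and $k=\lceil\eta v/9\rceil$. Hence some outcome has at least $4v$ rows that are not bad.

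The slots of these rows form a bipartite multigraph between the two faces, with maximum degree at most $433$. By König's edge coloring theorem, it splits into $433$ matchings. Route each matching, and let $Y_j$ be the union of the three paths of row $j$. Then $Y_j$ is connected, $|Y_j|\ge\ell$, and each vertex lies in at most $866\le b$ of these sets.

Repeat the construction in disjoint boxes that cover at least a $2^{-d}$ fraction of the grid. This gives $m\ge cn/\ell$. Each component of the row graph lies in one box, so $M\le8\ell^{d-1}$. ∎

## C Sample Complexity

### C.1 Proof of Proposition 2.1

We realize each local transition as a function of its arguments and an independent uniform random variable. By *noise* we mean these variables together with the link sets. Let $V_B$ and $Q_B$ be the optimal value functions of the block MDP on $B$, and set
$$\Gamma_B=\sum_{t\ge0}\gamma^t|B\cap\partial_{t+2}|.$$

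We first show that $|V_B(s_B)-V_B(\tilde s_B)|\le\Gamma_B$ when the two states differ only on $\partial_1$. Run an optimal policy from $s_B$, and run a second copy from $\tilde s_B$ with the same actions and the same noise. The noise at each step is independent of the past and of the current action. So the expected return of the second copy is at most $V_B(\tilde s_B)$. At time $t$, the states differ only on $\partial_{t+1}$ and the rewards differ only on $\partial_{t+2}$. The claim follows by symmetry.

Next, couple one step of the true system with one step of the block MDP, using the same noise. Within $B$, the rewards and next states differ only on $\partial_1$. Since $|B\cap\partial_1|\le\Gamma_B$, for every global $z$ we have
$$\Big|\mathbb E\Big[\sum_{i\in B}r_i+\gamma V_B(s_B')\,\Big|\,z\Big]-Q_B(z_B)\Big|\le2\Gamma_B.\tag{6}$$

Let $\Phi(s)=\sum_BV_B(s_B)$. Let $\hat Q_B$ be the optimal $Q$-function of the empirical block MDP, and set $e_B=\|\hat Q_B-Q_B\|_\infty$. By (6), the quantity
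$$\mathbb E\Big[\sum_ir_i+\gamma\Phi(s')\,\Big|\,z\Big]-\Phi(s)$$
is at most $2\sum_B\Gamma_B$ for every action. For the action of $\hat\zeta$, it is at least $-2\sum_B(\Gamma_B+e_B)$. Telescoping along trajectories gives
$$n\big(J^*-J(\hat\zeta)\big)\le\frac{\sum_B(4\Gamma_B+2e_B)}{1-\gamma}.$$

By contraction, $(1-\gamma)e_B$ is at most the largest error of the empirical Bellman operator applied to $Q_B$. This is the largest deviation among at most $q^{2K}$ averages, each of $N$ independent variables in $[0,|B|/(1-\gamma)]$. Hoeffding's maximal inequality gives
$$\mathbb Ee_B\le\frac{|B|}{(1-\gamma)^2}\sqrt{\frac{\ln(2q^{2K})}{2N}}.$$
Summing over the blocks completes the proof. ∎

### C.2 Proofs of Theorems 2.2 and 2.4

**Upper bound in Theorem 2.2.** Use as blocks the components that define $K=K_G(\delta)$. Every agent of $\partial_t$ is within distance $Rt$ of an endpoint of a deleted edge. Hence, for any $\omega\in(0,1]$,
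$$|\partial_t|/n\le\min\{1,2\delta\Delta^{Rt+1}\}\le(2\delta\Delta^{Rt+1})^\omega.$$
Choose $\omega$ with $\gamma\Delta^{R\omega}<1$, and take $N=\lceil K/\delta^2\rceil$. Proposition 2.1 gives error at most $C\delta^\omega$ with at most $\delta^{-2}e^{CK}$ queries.

**Lower bound in Theorem 2.2.** Let $K=K_G(\delta)-1$ and $K^+=\lfloor2^{c_0K/4}\rfloor$. Both are at least $\ell_0$ when $K_G(\delta)\ge C$. Consider a learner with error at most $c\delta^5$, where $c$ is small enough for Theorem 3.1 to apply whenever $m\ge c_0(\delta/2)^5n$.

*Case 1: $K_G(\delta/2)\le K^+$.* Delete at most $\delta n/2$ edges to obtain a graph $G'$ with components of size at most $K^+$. Then $K_{G'}(\delta/2)>K$, since otherwise $K_G(\delta)\le K$. Theorem 3.2 gives a parity system in $G'$ with $k\ell\ge c_0K$. Adjacent rows have intersecting sets $Y_j$, so each component of the row graph lies within one component of $G'$. Hence $M\le bK^+$, and Theorem 3.1 gives
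$$T+1\ge2^{c_0K/4}/(16b).$$

*Case 2: $K_G(\delta/2)>K^+$.* Theorem 3.2, applied to $G$ with parameters $\delta/2$ and $K^+$, gives $k\ell\ge c_0K^+$. The second bound of Theorem 3.1 then gives
$$T\ge c_0K^+/2-4.$$

In both cases $T\ge\exp(cK_G(\delta))$. ∎

**Theorem 2.4.** For the upper bound, cut the grid along hyperplanes spaced $\ell=\lceil C/\epsilon\rceil$ apart. The blocks have size at most $K=\min\{n,\ell^d\}$, and $|\partial_t|/n\le2dRt/\ell$. Apply Proposition 2.1 with $N=\lceil CK/\epsilon^2\rceil$.

For the lower bound, apply Theorem 3.3 with $\ell=\lfloor\min\{c'/\epsilon,D/(2d)\}\rfloor$. For a small constant $c'$, we have $\epsilon<\gamma m/(600b\Delta n)$. Theorem 3.1 then gives $T+1\ge2^{c\ell^d}/(128\ell^{d-1})$, which implies the claim. ∎

### C.3 Proof of Proposition 2.5

Color the agents with constantly many colors so that agents within distance $2R$ get different colors. Index each agent's state/action pairs by $\{1,\dots,q^2\}$, allowing repeats. Assigning one index to each color, in all possible ways, gives constantly many global pairs. Together they realize every configuration of every ball $N_i^R$. Query each of them $N$ times.

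Estimate the mean local rewards by averages. Estimate $P_i$ by conditional frequencies, separately for each local configuration and each local link pattern. A pattern of probability $p$ incurs expected total variation error $O((Np)^{-1/2})$. There are constantly many patterns and configurations. So for a fresh link set, the expected error of $\hat P_i$, maximized over configurations, is $O(N^{-1/2})$.

Use $N$ further queries to obtain link sets $L_1,\dots,L_N$, and define
$$\hat P(\cdot\mid z)=\frac1N\sum_{t=1}^N\prod_i\hat P_i(\cdot\mid z,L_t).$$
The normalized optimal value function $V^*$ takes values in $[0,1/(1-\gamma)]$. Hence
$$\mathbb E\max_z\big|(\hat P-P)V^*(z)\big|=O(n/\sqrt N)+O\big(\sqrt{n/N}\big).$$
The first term comes from replacing each $\hat P_i$ by $P_i$. The second is Hoeffding's maximal inequality over at most $q^{2n}$ pairs. By contraction, the optimal $Q$-function of the estimated model has expected uniform error $O(n/\sqrt N)$. Its greedy policy has a loss of the same order. ∎

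## D Localized Policies and Critics

### D.1 Lower Bounds in Theorems 2.6 and 2.7

Let $\mathcal T$ be a subtree of $G$ with root $o$, depth $h$, and at least $\ell_0$ vertices. Apply Lemma A.2 to the subgraph induced by its vertices. This gives a connected graph $G_1$ of shortcuts on exactly those vertices.

Each agent of $\mathcal T$ has a binary action and a key bit $\theta_i$. Its state is either the initial state *start* or a pair of bits $(u_i,w_i)$. Its reward is $1$ exactly when $w_i=0$. An agent in *start* is read as $(0,1)$. The transitions are as follows.

- From *start*, the agent sets $w_i=1$ and sets $u_i$ to its *report*. The report is the parity of its active links in $G_1$, plus a fresh fair bit if $a_i\ne\theta_i$.
- From any other state, a non-root agent sets $u_i$ to the sum of its children's $u$-bits and copies its parent's $w$-bit.
- From any other state, the root copies $u_o$ into $w_o$ and then adds its children's $u$-bits to $u_o$.

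Starting from *start*, the bit $w_i$ at time $2+t+\mathrm{depth}(i)$ is the sum of the reports at depth at most $t$. By (1), this sum is zero if $t\ge h$ and $a=\theta$ on $\mathcal T$. Otherwise it is a fair bit. Later actions have no effect, so under every policy
$$Q_i(\mathit{start},a)=\mathrm{const}_i+\mathbf 1\{a_{\mathcal T}=\theta\}\,\frac{\gamma^{2+h+\mathrm{depth}(i)}}{2(1-\gamma)}.\tag{7}$$

Draw $\theta$ uniformly. In any query with $a_{\mathcal T}\ne\theta$, the reports that are produced are independent fair bits. The coupling in Appendix A.2 therefore shows that, after $T$ queries, a learner can name $\theta$ with probability at most $(T+1)2^{-|\mathcal T|}$.

For Theorem 2.7(a), let $\mathcal T$ be a breadth-first tree of $N_i^\kappa$ rooted at $i$, and make all other agents trivial. By (7), an estimate with uniform error at most $\gamma^{\kappa+2}/4$ is maximized at $a_{\mathcal T}=\theta$ in the initial state. Hence $(T+1)2^{-|N_i^\kappa|}\ge1/2$.

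For Theorem 2.6, choose a maximal set of roots at pairwise distance greater than $2\kappa$, and grow a breadth-first forest from them. Each tree contains the $\kappa$-ball of its root and has depth at most $2\kappa$. Give the trees independent keys. If $T+1\le2^{f_-(\kappa)-1}$, then the first action of $\hat\zeta$ misses each key with probability at least $1/2$. By (7), its expected loss against the $0$-local policy $a\equiv\theta$ is at least $\gamma^{4\kappa+2}/(4(1-\gamma))>\epsilon$. ∎

### D.2 Upper Bound in Theorem 2.6

Let $\kappa=\kappa_\epsilon$. Truncating returns after $H$ steps changes them by at most $\epsilon/4$. Under a $\beta$-local policy, influence travels a distance of at most $R+\beta$ per step. So the first $H$ rewards of agent $i$ are unchanged if the agents outside $N_i^\kappa$ are held at $z^\circ$.

Sample the block MDP of every ball $N_i^\kappa$ as in Algorithm 1. The balls can be colored with $f(\kappa)^2\Delta^{R+1}$ colors, so this takes $Ne^{Cf(\kappa)}$ queries. Let $\eta_i$ be the largest estimation error in ball $i$, taken over its transition laws (in total variation) and the mean rewards of agent $i$. Summing the errors of the individual entries gives $\mathbb E\eta_i\le e^{Cf(\kappa)}/\sqrt N$.

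A step-by-step coupling shows that the estimated $H$-step return of agent $i$ has error at most $\eta_i/(1-\gamma)^2$, simultaneously for all $\beta$-local policies. Output the $\beta$-local policy that maximizes the average estimated return. Its expected loss is at most
$$\frac\epsilon4+\frac{2e^{Cf(\kappa)}}{(1-\gamma)^2\sqrt N}.$$
This is at most $\epsilon$ for some $N=\epsilon^{-2}e^{O(f(\kappa))}$. ∎

### D.3 Proof of Theorem 2.7(b)

Let $\mathcal Z$ be the set of configurations of $N_i^\kappa$, so that $|\mathcal Z|\le\min\{q^{2f(\kappa)},1/\sigma'\}$. As in Appendix D.2, the expected $H$-step return $Q_i^H$ is a function on $\mathcal Z$, and it is within $\epsilon/4$ of $Q_i$. Put $\epsilon'=\epsilon/10$.

**Step 1: A small hypothesis class.** Fix the noise and the policy's randomness for $H$ steps. The return is then computed from $z\in\mathcal Z$ by a circuit of $O(Hf(\kappa))$ lookup tables, each with constantly many inputs. Round its reward tables to precision $(1-\gamma)\epsilon'/2$. The expectation of this random circuit is within $\epsilon'/2$ of $Q_i^H$.

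By Hoeffding's inequality and a union bound over $\mathcal Z$, some average $\varphi^*$ of $O(f(\kappa)/\epsilon^2)$ such circuits is uniformly within $\epsilon'$ of $Q_i^H$. Let $\mathcal H$ be the class of all averages of this size, with arbitrary tables of this form. The class does not depend on the unknown system. Each member is described by $\Lambda=\mathrm{poly}(f(\kappa),1/\epsilon)$ bits.

**Step 2: Estimating one entry.** To estimate $Q_i^H(z)$, wait for a visit to $z$, record the next $H$ rewards, and repeat. By the strong Markov property, each recorded return has conditional mean $Q_i^H(z)$. Each wait has expected length $O(K_2\ln(2+2K_1/\sigma')/\sigma')$.

We will make at most $(\Lambda+1)|\mathcal Z|$ estimates. By Azuma's inequality, $\mathrm{poly}(f(\kappa),1/\epsilon,\log(2/\delta'))$ repetitions per estimate make all of them $\epsilon'$-accurate with probability $1-\delta'$. This allows for rounding the rewards to $O(\log(2/\epsilon))$ bits. We work on this event.

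**Step 3: Halving.** The critic stores a list of pairs (entry, estimate), initially empty. A hypothesis is *alive* if it is within $2\epsilon'$ of every listed estimate. Thus $\varphi^*$ is always alive.

Sweep through $\mathcal Z$, estimating one entry at a time. Append the pair to the list if at least half of the alive hypotheses differ from the estimate by more than $2\epsilon'$. Otherwise discard it. Each addition at least halves the alive set, so there are at most $\Lambda$ additions. Hence one of the first $\Lambda+1$ sweeps makes no addition, and we stop after that sweep.

The pointwise median of the alive hypotheses is then within $3\epsilon'$ of $Q_i^H$, and so within $4\epsilon'$ of $\varphi^*$. Output any member of $\mathcal H$ that is uniformly within $4\epsilon'$ of this median. Its distance from $Q_i$ is at most $7\epsilon'+\epsilon/4<\epsilon$.

All counts, medians and searches can be computed by enumerating $\mathcal H$ and $\mathcal Z$, in space polynomial in $\Lambda$. Multiplying the number of estimates by the cost in Step 2, and using $|\mathcal Z|\le1/\sigma'$, gives the stated trajectory length. ∎
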